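# Winnowing Subspaces in Private

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix Winnow learns, to constant error, whether an instance is close to a hidden subspace of rank $r$ in $\mathbb R^n$ from $O(r\log\frac nr)$ examples, the same number as for disjunctions. For disjunctions this bound survives the requirement of differential privacy. We show that for subspaces it does not. Let $n$ be large, $r\le n^{1/4}$, $\varepsilon\le1$, $\delta\le\varepsilon/\sqrt n$ and $\kappa\le1/40$. Then every $(\varepsilon,\delta)$-private learner with expected error $\kappa$ needs $\Omega(rn^{1/4}/(\varepsilon\kappa))$ examples. This holds for noise-free data, arbitrary hypotheses and unlimited computation. A private relative of Matrix Winnow, for which we claim no bound on the running time, matches the lower bound up to factors polylogarithmic in $n$, $1/\delta$ and $1/\kappa$.

## 1. Introduction

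Suppose each of $N$ people holds a covariance matrix $X$, labeled by whether it has substantial variance in a hidden subspace or none at all. We want to publish a rule that predicts this label and reveals little about any one person. How large must $N$ be?

Without privacy the question was answered by Warmuth (2007). His Symmetric Matrix Winnow algorithm makes $O(r\log\frac nr)$ mistakes when the subspace has rank $r$, and this converts to a sample bound of the same order. The bound equals the one for disjunctions of $r$ out of $n$ variables, which are the diagonal case. Warmuth counts this as an instance of the "free matrix lunch" and proposes carrying the refinements known for disjunctions over to matrices.

Privacy is a natural candidate. Disjunctions can be learned privately to constant error from $O(\frac r\varepsilon\log\frac nr)$ examples (Kasiviswanathan et al., 2011). Winnow itself has a private version whose mistake bound is polylogarithmic in the dimension (Bun & Fang, 2026). Moreover, Matrix Winnow never identifies the subspace, so lower bounds for private subspace estimation do not apply to it.

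We show that this refinement does not carry over, and we find the price. At constant error and constant $\varepsilon\le1$, for $r\le n^{1/4}$ and inverse polynomial $\delta\le\varepsilon/\sqrt n$, the number of examples is as follows.

| | without privacy | with privacy |
|---|---|---|
| disjunctions | $\Theta(r\log\frac nr)$ | $\Theta(r\log\frac nr)$ |
| subspaces | $\Theta(r\log\frac nr)$ | $\tilde\Theta(r\,n^{1/4})$ (Theorems 1 and 2) |

The main obstacle to the lower bound is particular to Warmuth's problem. Negative instances are *exactly* orthogonal to the hidden subspace. A few generic negatives of high rank therefore determine the subspace, and when $\delta>0$ a learner may publish anything that the data determine with enough redundancy. We hide the span of the negatives behind a fingerprinting code. A private learner then barely notices if one direction of that span is exchanged. This lets us rotate the hidden direction into the span by an angle of order $1/N$, and a hypercontractive argument shows that no accurate learner tolerates an angle much larger than $n^{-1/4}$.

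At the end of the paper a reduction gives a consequence that does not mention privacy. If the two classes are slightly enlarged and all instances between them are given labels, in any way, then the ordinary mistake bound becomes polynomial in $n$.

### 1.1. Related Work

For concepts that label every instance, a small mistake bound implies a small private sample size (Ghazi et al., 2021; Lyu, 2025; Moran & Yan, 2026). These results do not cover problems with a gap between the classes. Indeed, a recent construction from random graphs gives partial concepts with mistake bound one that are not privately learnable (arXiv:2612.36889). Stemmer and Tsfadia (2026) prove lower bounds against arbitrary hypotheses for another specially built class. A separation of online from private learning is thus not new in itself. Our contribution is the rate for subspaces.

Lower bounds for private principal component analysis (Dwork et al., 2014) require the learner to output a subspace. Singhal and Steinke (2021) show how exact linear structure can be released privately. For $r=1$ our problem is a two-valued form of learning a pure quantum state. In that setting Arunachalam et al. (2021) use fingerprinting to show that the generic conversion from stable to private learners must pay for the size of the domain.

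The case $r=1$ is also a form of the vector in subspace problem, whose one-way communication complexity is of order $\sqrt n$ (Raz, 1999; Gavinsky et al., 2007; see also Klartag & Regev, 2011). Lemma 3 below is a variant of that lower bound. One-way communication governs privacy with $\delta=0$, but learning with $\delta>0$ can be far cheaper (Feldman & Xiao, 2014).

Our Lemmas 1 and 2 follow the fingerprinting method (Tardos, 2008; Bun et al., 2014), with the Gaussian interpolation of Pisier (1986). The algorithm combines Warmuth's regularizer with output perturbation (Chaudhuri et al., 2011), the exponential mechanism (McSherry & Talwar, 2007) and a Gaussian sketch of the parameter matrix (Arora & Kale, 2007).

## 2. Notation and Some Gaussian Facts

An *instance* is a symmetric $n\times n$ matrix $X$ with eigenvalues in $[0,1]$. An *example* is a pair $(X,y)$ with $y=\pm1$. A *learner* is a randomized map from $N$ examples to a hypothesis $h$, which labels all instances. Hypotheses are indexed by a standard Borel space, and all maps are measurable.

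Distributions $Q,Q'$ are *$(\varepsilon,\delta)$-close* if $Q(E)\le e^\varepsilon Q'(E)+\delta$ for every event $E$, and likewise with the roles exchanged. A learner is *$(\varepsilon,\delta)$-private* if its output distributions are close on any two inputs that differ in one example (Dwork et al., 2006). We write $\|\cdot\|_1$ for the total variation norm of a signed measure, so two distributions are at distance at most 2. The Frobenius norm is $\|\cdot\|_F$.

Gaussian vectors and matrices have independent $N(0,1)$ entries unless stated otherwise. A *Wishart matrix of degree $m$* is a sum of $m$ independent outer products $gg^\top$ of Gaussian vectors. Two Gaussian vectors are *at angle $\alpha$*, or have *correlation* $\cos\alpha$, if they are distributed as $(g,\ g\cos\alpha+\tilde g\sin\alpha)$ with $g,\tilde g$ independent. Along the path $s\mapsto g\cos s+\tilde g\sin s$, position and velocity are independent Gaussian vectors at each time.

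We use three standard facts. First, if $g,g'$ have correlation $\tau$ and the set $E$ has Gaussian measure $\mu$, then hypercontractivity (see O'Donnell, 2014) gives
$$\Pr(g\in E,\ g'\in E)\le\mu^{2/(1+|\tau|)}.\tag{1}$$
Second, a $\rho$-Lipschitz function of a Gaussian vector exceeds its mean by more than $\rho\sqrt{2\Lambda}$ with probability at most $e^{-\Lambda}$. Third, for weights $c_i\ge0$, with probability at least $1-2e^{-\Lambda}$ (Laurent & Massart, 2000),
$$\Big|\sum_ic_i(g_i^2-1)\Big|\le2\|c\|_2\sqrt\Lambda+2\|c\|_\infty\Lambda.\tag{2}$$

## 3. Hiding a Subspace

We study the batch form of Warmuth's problem, with no restriction on the form of the output.

**Private Close to Subspace Problem**

**Input:** $N$ independent examples from a distribution $\mathcal D$ for which there is a projection matrix $P$ of rank $r$ such that, almost surely,
$$\operatorname{tr}(PX)\ge\tfrac12\ \text{ if }y=+1,\qquad\operatorname{tr}(PX)=0\ \text{ if }y=-1.\tag{3}$$

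**Output:** A hypothesis $h$, produced by an $(\varepsilon,\delta)$-private learner, with $\mathbb E\Pr_{\mathcal D}(h(X)\ne y)\le\kappa$.

We now describe the hard distributions. Let
$$d=\lfloor n/1000\rfloor,\qquad k=45d,\qquad m=90d,\qquad\lambda=40\kappa\le1 .$$
A random *scenario* $\omega$ consists of the following independent parts:

- a Wishart matrix $C$ of degree $m$;
- Gaussian vectors $g_1,\dots,g_d\in\mathbb R^n$ and angles $t_1,\dots,t_d$ uniform in $(0,\pi/2)$;
- Gaussian vectors $u_1,\dots,u_r\in\mathbb R^n$.

The distribution $\mathcal D_\omega$ returns the example $(0,-1)$ with probability $1-\lambda$. Otherwise it returns an *active* example, generated as follows.

1. Draw independent bits $x_l$ with means $\sin^2t_l$, and set $\Sigma=C+\sum_lx_lg_lg_l^\top$.
2. Draw $v_1,\dots,v_k$ independently from $N(0,\Sigma)$.
3. Draw $s$ uniformly from $\{1,\dots,r\}$ and a Gaussian vector $\xi$, and set $z=\frac45u_s+\frac35\xi$.
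4. Draw $y$ uniformly. Let $X$ project onto $\operatorname{span}(v_1,v_2,\dots,v_k)$ if $y=-1$, and onto $\operatorname{span}(z,v_2,\dots,v_k)$ if $y=+1$.

Let $\Pi$ project onto the orthogonal complement of the range of $C$ and of all the $g_l$. Its rank $n'$ is at least $0.9n$. For $r\le n/2$, let $P$ project onto the span of $\Pi u_1,\dots,\Pi u_r$. Almost surely $P$ has rank $r$ and every negative example has $\operatorname{tr}(PX)=0$. A positive example has
$$\operatorname{tr}(PX)\ge\frac{\langle z,\Pi u_s\rangle^2}{\|z\|^2\,\|\Pi u_s\|^2}.$$
The quantities $\langle z,\Pi u_s\rangle$, $\|z\|^2$ and $\|\Pi u_s\|^2$ have means $0.8n'$, $n$ and $n'$, and variances $O(n)$. Since $0.64\,n'/n>0.57$, Chebyshev's inequality shows that an active example violates (3) with probability $\zeta=O(1/n)$, averaged over $\omega$.

Let $\mathcal D'_\omega$ be the distribution that replaces each violating example by $(I,+1)$. It is a legal input to the problem.

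## 4. The Lower Bound

Throughout this section $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt n$. We fix an $(\varepsilon,\delta)$-private learner and put $M=\varepsilon\lambda N$. We need three lemmas. The first says that a private output is only weakly correlated with a typical feature of one example.

**Lemma 1.** *Let $x$ be random and let the distributions $Q_x$ be pairwise $(\varepsilon,\delta)$-close. Let $f(x)\in\mathbb R^j$, with $j\le n$, have mean zero and covariance $I$. Let $b\in\mathbb R^j$ be independent of $x$, with $\mathbb E\,bb^\top=I$. Then*
$$\mathbb E_b\big\|\mathbb E_x[\langle b,f(x)\rangle Q_x]\big\|_1\le4\varepsilon .$$

*Proof.* Each $Q_x$ is close to $\bar Q=\mathbb E\,Q_x$. Let $\phi_x$ be the density of the absolutely continuous part of $Q_x$ with respect to $\bar Q$, clipped to $[e^{-\varepsilon},e^\varepsilon]$. By closeness, the positive and negative parts of $R_x=Q_x-\phi_x\bar Q$ each have mass at most $\delta$. So $R_x$ contributes at most $2\delta\,\mathbb E|\langle b,f\rangle|\le2\delta\sqrt j\le2\varepsilon$.

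Since $f$ has mean zero, the rest of the measure has density $\langle b,c(h)\rangle$, where $c(h)=\mathbb E_x[f(x)(\phi_x(h)-1)]$. Bessel's inequality gives $\|c(h)\|\le e^\varepsilon-1\le2\varepsilon$. Hence $\mathbb E_b|\langle b,c(h)\rangle|\le2\varepsilon$ for every $h$. □

Let $p(C,u_1)$ be the distribution of the learner's output on $N$ examples from $\mathcal D_\omega$. The other parts of $\omega$ are suppressed in this notation. The definition makes sense for every positive semidefinite $C$.

**Lemma 2.**

*(i) Fix $C_0\succeq0$ and $u_1,\dots,u_r$. In expectation over the pairs $(g_l,t_l)$ and one more Gaussian vector $g_0$,*
$$\mathbb E\|p(C_0+g_0g_0^\top,u_1)-p(C_0,u_1)\|_1\le13M/\sqrt d .$$

*(ii) Fix $C_0\succeq0$ and all other parts of the scenario except $u_1$. If $u_1,u_1'$ are Gaussian vectors at angle $\beta\in[0,\pi]$, then*
$$\mathbb E\|p(C_0,u_1)-p(C_0,u_1')\|_1\le6\beta M/r .$$

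*Proof.* (i) Treat $g_0$ like the other $g_l$, with its own bit $x_0$ of mean $\sin^2t_0$. The two distributions in the claim correspond to $t_0=\pi/2$ and $t_0=0$.

Let $Q^i_x$ be the output distribution given that example $i$ is active and has bits $x=(x_0,\dots,x_d)$. For fixed $i$ these distributions are pairwise close, because the other examples are independent of example $i$. The product rule gives
$$\frac{\partial p}{\partial t_l}=2\lambda\sum_{i=1}^N\mathbb E_x[f_l(x)Q^i_x],\qquad f_l(x)=\frac{x_l-\sin^2t_l}{\sin t_l\cos t_l}.$$
The $f_l$ have mean zero and are orthonormal. Apply Lemma 1 with $b$ equal to $\sqrt{d+1}$ times a uniformly random coordinate vector. It shows that the average of $\|\partial p/\partial t_l\|_1$ over $l=0,\dots,d$ is at most $8M/\sqrt{d+1}$.

When $t_0$ is uniform too, the $d+1$ pairs $(g_l,t_l)$ are exchangeable. So $\mathbb E\|\partial p/\partial t_0\|_1\le8M/\sqrt d$. Integrating over $t_0$ multiplies this by $\pi/2$.

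(ii) Let $Q^i_\xi$ be the output distribution given that example $i$ is active, has $s=1$ and has noise $\xi$. Differentiating the Gaussian density of $z$ shows that the derivative of $p$ with respect to $u_1$, in direction $b$, is
$$\frac43\cdot\frac\lambda r\sum_{i=1}^N\mathbb E_\xi[\langle b,\xi\rangle Q^i_\xi].$$
For Gaussian $b$, Lemma 1 bounds its expected norm by $16M/(3r)$. Now integrate along the path of Section 2, whose velocity is Gaussian and independent of its position. □

The third lemma says that a single hypothesis serves very few hidden directions. Let $0\le j\le d$ and $D=m+1+j$. Let $\mu$ be the uniform distribution on the unit sphere of the first $m+1$ coordinates of $\mathbb R^D$. For $a$ on that sphere, let $S_a^+$ be a uniform $k$-dimensional subspace of $\mathbb R^D$ containing $a$, and let $S_a^-$ be a uniform one orthogonal to $a$.

**Lemma 3.** *Let $h$ label the $k$-dimensional subspaces of $\mathbb R^D$, and put*
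$$e_h(a)=\tfrac12\Pr(h(S_a^+)=-1)+\tfrac12\Pr(h(S_a^-)=+1).$$
*Then $A=\{a:e_h(a)\le1/4\}$ satisfies $\mu(A)\le e^{-q}$, where $q=\sqrt d/10$.*

*Proof.* Suppose $\mu(A)>e^{-q}$, and draw $a$ uniformly from $A$. We claim that for $k'\in\{k,D-k\}$, the distribution of a uniform $k'$-dimensional subspace containing $a$ is within $1/4$ of the uniform distribution in $\|\cdot\|_1$.

The lemma follows from the claim. Apply it to $S_a^+$ and to the orthogonal complement of $S_a^-$. The distributions of $S_a^+$ and $S_a^-$ are then within $1/2$ of each other. So $\mathbb E\,e_h(a)\ge3/8$, which contradicts $a\in A$.

To prove the claim, draw $v\in\mathbb R^D$ as follows. Its first $m+1$ coordinates are Gaussian, conditioned on having their direction in $A$. Its last $j$ coordinates are independent $N(0,\sigma^2)$, where $0<\sigma<1$. Let $F$ be the density of $v$ with respect to Gaussian measure. Put
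$$Y=vb^\top+Z(I-bb^\top),$$
where $b$ is a uniform unit vector in $\mathbb R^{k'}$ and $Z$ is a Gaussian $D\times k'$ matrix. With respect to Gaussian measure, $Y$ has density $\mathbb E_bF(Yb)$. The second moment of this density is $\mathbb E\,F(g)F(g')$, where $g,g'$ have correlation $\tau=\langle b,b'\rangle$ and $b'$ is an independent copy of $b$.

Fix $\tau$. By (1), the first $m+1$ coordinates contribute a factor at most $e^{2q|\tau|}$. A Gaussian integral shows that each other coordinate contributes
$$(1-\tau^2(1-\sigma^2)^2)^{-1/2}\le(1-\tau^2)^{-1/2}.$$
Since $2q|\tau|\le2q^2/d+d\tau^2/2$, the product is at most $e^{1/50}(1-\tau^2)^{-d}$.

Now $1-\tau^2$ has the $\mathrm{Beta}(\frac{k'-1}2,\frac12)$ distribution, and $k'\ge45d$. Therefore
$$\mathbb E(1-\tau^2)^{-d}=\prod_{i=1}^d\Big(1+\frac1{k'-1-2i}\Big)\le e^{1/42}.$$
The second moment is thus below $1.05$. By Cauchy–Schwarz, the distribution of $Y$ is within $\sqrt{0.05}<1/4$ of Gaussian measure.

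This bound persists at $\sigma=0$, because $\|\cdot\|_1$ is lower semicontinuous under weak convergence. At $\sigma=0$ the column span of $Y$ is a uniform subspace containing $a$. The column span of a Gaussian matrix is uniform, so the claim follows. □

We can now prove the main result.

**Theorem 1.** *There are constants $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $1\le r\le n/2$, $0<\varepsilon\le1$, $0\le\delta\le\varepsilon/\sqrt n$ and $0<\kappa\le1/40$. Every learner that solves the Private Close to Subspace problem uses*
$$N\ge c\,\frac{\min\{r\,n^{1/4},\ \sqrt n\}}{\varepsilon\kappa}$$
*examples.*

*Proof.* Suppose not. Then $M\le40c\min\{rn^{1/4},\sqrt n\}$.

*The learner is accurate on $\mathcal D_\omega$.* When it is trained and tested on $\mathcal D'_\omega$, its expected error on an active example is at most $\kappa/\lambda=1/40$. Replacing one training example changes the probability of any event by at most $e^\varepsilon-1+\delta\le3\varepsilon$. On average $\lambda N\zeta$ training examples are replaced. So when the learner is trained and tested on $\mathcal D_\omega$, its error on an active example, averaged over $\omega$, is at most
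$$\tfrac1{40}+\zeta+3M\zeta\le\tfrac1{32}\tag{4}$$
for large $n$. By symmetry among the $u_s$, the same holds given that the test example has $s=1$.

*A second description of the experiment.* Let $H$ be a Gaussian $n\times(m+1)$ matrix, $w$ a Gaussian vector and $a$ a uniform unit vector in $\mathbb R^{m+1}$. Take them independent of each other and of $u_2,\dots,u_r$ and the pairs $(g_l,t_l)$. Define
$$C=H(I-aa^\top)H^\top,\qquad z=Ha,\qquad u_1=\tfrac45z+\tfrac35w .$$
Then $C$ is Wishart of degree $m$ and independent of $(z,u_1)$. Also $z=\frac45u_1+\frac35\xi$, where $\xi=\frac35z-\frac45w$ is Gaussian and independent of $u_1$. So these formulas generate the scenario together with the vector $z$ of the test example.

Let $x$ be the bits of the test example. The *context* consists of $H$, $w$, $x$, the vectors $u_2,\dots,u_r$ and the pairs $(g_l,t_l)$. It is independent of $a$. Given the context, the scenario is a function of $a$, and we write $p_a$ for the output distribution.

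Let $\Phi$ be $H$ with the columns $g_l$ appended for which $x_l=1$, and pad $a$ with zeros to match. Then $\Sigma=\Phi(I-aa^\top)\Phi^\top$ and $z=\Phi a$. So the test instance projects onto $\Phi S_a^+$ or $\Phi S_a^-$, according to its label.

Given the context, a hypothesis $h$ labels subspaces through $\Phi$. Lemma 3 gives a set $A_h$ of good directions with $\mu(A_h)\le e^{-q}$. By (4) and Markov's inequality, for $h\sim p_a$,
$$\Pr(a\notin A_h)\le1/8.\tag{5}$$

*The output barely changes when $a$ moves.* Let $\alpha=2/\sqrt q$, which is less than $\pi/2$ for large $n$. Let $a,a'$ be the directions of two Gaussian vectors in $\mathbb R^{m+1}$ at angle $\alpha$, drawn independently of the context. Let $\beta$ be the angle between $a$ and $a'$. When the path of Section 2 is normalized to unit length, its expected speed is at most $\sqrt{(m+1)/(m-1)}\le2$. Hence $\mathbb E\beta\le2\alpha$.

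Condition on $a$ and $a'$. In the plane they span, let $b$ and $b'$ be unit vectors orthogonal to $a$ and $a'$ respectively. Put $C_0=H(I-aa^\top-bb^\top)H^\top$. The two scenarios have
$$C=C_0+(Hb)(Hb)^\top,\qquad C'=C_0+(Hb')(Hb')^\top .$$
We pass between them in three steps:
$$(C,u_1)\ \to\ (C_0,u_1)\ \to\ (C_0,u_1')\ \to\ (C',u_1').$$
The vector $Hb$ is Gaussian and independent of $(C_0,u_1)$, and the same is true of $Hb'$ and $(C_0,u_1')$. So Lemma 2(i) covers the first and last steps. The pair $(u_1,u_1')$ is independent of $C_0$ and has correlation $(16\cos\beta+9)/25\ge\cos\beta$. So Lemma 2(ii) covers the middle step, with an angle at most $\beta$. For small enough $c$ we get
$$\mathbb E\|p_a-p_{a'}\|_1\le\frac{26M}{\sqrt d}+\frac{12\alpha M}r\le\frac{26M}{\sqrt d}+\frac{76M}{r\,d^{1/4}}\le\frac12.\tag{6}$$

*The contradiction.* Fix the context. Let $\bar p=\mathbb E_a\,p_a$, and let $\phi_a$ be the density of the absolutely continuous part of $p_a$ with respect to $\bar p$. The singular part of $p_a$ lives on a $\bar p$-null set, which is $p_{a'}$-null for $\mu$-almost every $a'$. Given $a$, the direction $a'$ has a density with respect to $\mu$. Hence, almost surely,
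$$\int\min(\phi_a,\phi_{a'})\,d\bar p=1-\tfrac12\|p_a-p_{a'}\|_1 .$$
Let $\psi_a(h)=\phi_a(h)\mathbf 1[a\in A_h]$. Averaging over contexts and using (5) and (6),
$$\mathbb E\int\min(\psi_a,\psi_{a'})\,d\bar p\ \ge\ 1-\tfrac14-\tfrac18-\tfrac18=\tfrac12 .\tag{7}$$

On the other hand, fix the context, a hypothesis $h$ and a level $t>0$. The set $E=\{a:\psi_a(h)>t\}$ lies in $A_h$. Apply (1) to the cone over $E$. Since $2/(1+\cos\alpha)=1+\tan^2(\alpha/2)$,
$$\Pr(a\in E,\ a'\in E)\le\mu(E)\,e^{-q\alpha^2/4}=\mu(E)/e .$$
Integrating over $t$ and $h$ bounds the left side of (7) by $\frac1e\,\mathbb E\int\psi_a\,d\bar p\le\frac1e$. This is a contradiction. □

## 5. The Algorithm

Like Matrix Winnow, our algorithm is regularized by the quantum relative entropy
$$\Delta(V,W)=\operatorname{tr}\big(V(\log V-\log W)+W-V\big).$$
The loss of $W\succeq0$ on example $i$ is
$$\ell_i(W)=\begin{cases}\operatorname{tr}(WX_i)&\text{if }y_i=-1,\\[2pt]\big(\sqrt{1/2}-\sqrt{\operatorname{tr}(WX_i)}\big)_+^2&\text{if }y_i=+1.\end{cases}$$
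Both losses are convex in $W$. For a set $T$ of indices let
$$\Psi_T(W)=\frac1\eta\,\Delta\Big(W,\frac rnI\Big)+\sum_{i\in T}\ell_i(W).$$
Let $W_T$ be the minimizer of $\Psi_T$ over $W\succeq0$, and let $F(T)$ be the minimum. The parameters are
$$\Lambda=\ln\frac4{\delta\kappa},\quad K=\lceil600\Lambda\rceil,\quad\sigma=n^{-1/4},\quad\eta=\frac{\sigma}{4\Lambda(\sqrt K+\sqrt{2\Lambda})},\quad\nu=\frac\varepsilon4 .$$

**Algorithm 1** Private Matrix Winnow

1. Draw $J$ uniformly from $\{0,\dots,N-1\}$.
2. Draw $T\subseteq\{1,\dots,J\}$ with probability proportional to $\nu^{|T|}e^{-F(T)}$.
3. Draw $w_1,\dots,w_K$ independently from $N(0,\,W_T+\sigma^2I)$.
4. Publish $\widehat W=\frac1K\sum_jw_jw_j^\top-\sigma^2I$. Predict $+1$ on $X$ if and only if $\operatorname{tr}(\widehat WX)\ge5/32$.

Step 2 almost never keeps an example that would move $W_T$ far. Step 3 explains the exponent. Noise of size $\sigma$ in each coordinate perturbs $\operatorname{tr}(\widehat WX)$ by about $\sigma^2\sqrt n$, so we can afford $\sigma=n^{-1/4}$.

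## 6. The Upper Bound

We measure the movement of the parameter by $\rho(V,W)=\|V^{1/2}-W^{1/2}\|_F$. Since $\sqrt{\operatorname{tr}(WX)}=\|X^{1/2}W^{1/2}\|_F$, each $\sqrt{\ell_i}$ is 1-Lipschitz for $\rho$.

We also have $\Delta\ge\rho^2$. To see this, expand both sides over pairs of eigenvectors of $V$ and $W$, weighted by their squared inner products, and use $a\ln\frac ab+b-a\ge(\sqrt a-\sqrt b)^2$.

**Lemma 4.** *Let $i\notin T$, $T'=T\cup\{i\}$ and $\ell=\ell_i(W_T)$. If $\eta\le1$, then*
$$\rho(W_T,W_{T'})\le\eta\sqrt\ell\qquad\text{and}\qquad F(T')-F(T)\ge\ell/2 .$$

*Proof.* The minimizers are positive definite, because the regularizer has slope $-\infty$ when moving inward from a singular matrix. The function $\Psi_T-\Delta(\cdot,W_T)/\eta$ is convex and has the same directional derivatives at $W_T$ as $\Psi_T$. So $W_T$ minimizes it too, and
$$\Psi_T(V)\ge F(T)+\rho(V,W_T)^2/\eta\qquad\text{for all }V\succeq0 .$$
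The same holds for $T'$. Write $\rho=\rho(W_T,W_{T'})$ and $\ell'=\ell_i(W_{T'})$. The two inequalities give
$$\ell'+\rho^2/\eta\ \le\ F(T')-F(T)\ \le\ \ell-\rho^2/\eta .$$
Hence $2\rho^2/\eta\le\ell-\ell'\le2\rho\sqrt\ell$, which is the first claim. The second follows from $\ell\le(\sqrt{\ell'}+\rho)^2\le2(\ell'+\rho^2/\eta)$. □

**Theorem 2.** *Let $1\le r\le n/2$, $0<\varepsilon\le1$ and $0<\delta,\kappa<1$. Algorithm 1 solves the Private Close to Subspace problem with*
$$N=O\Big(\frac{r\,n^{1/4}}{\varepsilon\kappa}\,\ln\frac nr\,\ln^{3/2}\frac4{\delta\kappa}\Big).$$

*Proof.* For $i\notin T$ put $\gamma_{T,i}=e^{-(F(T\cup\{i\})-F(T))}$. By Lemma 4, $\gamma_{T,i}\le e^{-\ell_i(W_T)/2}$.

*Privacy.* Let $G_T$ be the distribution of $(w_1,\dots,w_K)$ given $T$. We first show that for every event $E$,
$$\gamma_{T,i}\,G_{T\cup\{i\}}(E)\le e\,G_T(E)+\delta.\tag{8}$$
If $\ell_i(W_T)\ge2\Lambda$, then $\gamma_{T,i}\le e^{-\Lambda}\le\delta$ and (8) holds.

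Otherwise $\rho=\rho(W_T,W_{T\cup\{i\}})\le\eta\sqrt{2\Lambda}$. Write the vectors $w_j$ as the columns of $W^{1/2}\Gamma+\sigma\Xi$, where $\Gamma$ and $\Xi$ are Gaussian $n\times K$ matrices. Given $\Gamma$, the two distributions are Gaussian with covariance $\sigma^2I$. The distance between their means is a $\rho$-Lipschitz function of $\Gamma$ with expectation at most $\rho\sqrt K$. Except with probability $e^{-\Lambda}$, it equals $\sigma u$ for some
$$u\le\rho(\sqrt K+\sqrt{2\Lambda})/\sigma\le1/\sqrt{8\Lambda}.$$
The log likelihood ratio is then distributed as $N(u^2/2,u^2)$, so it exceeds 1 with probability at most $e^{-\Lambda}$. Since $2e^{-\Lambda}\le\delta$, this proves (8).

Now take two inputs that differ in example $i$, and fix $J$. If $J<i$, the outputs have the same distribution. If $J\ge i$, let $\pi$ be the distribution of $T$ when index $i$ is excluded, and let $Q^-=\mathbb E_\pi G_T$. Neither depends on example $i$. On either input, the distribution of the vectors $w_j$ is
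$$Q=\frac{Q^-+\nu\,\mathbb E_\pi[\gamma_{T,i}\,G_{T\cup\{i\}}]}{1+\nu\,\mathbb E_\pi\gamma_{T,i}} .$$
By (8),
$$\frac{Q^-(E)}{1+\nu}\le Q(E)\le(1+e\nu)\,Q^-(E)+\delta .$$
Since $(1+\nu)(1+e\nu)\le e^{4\nu}=e^\varepsilon$, the algorithm is private.

*Accuracy of the sketch.* Fix $T$ and an instance $X$, and let $s=\operatorname{tr}(W_TX)$. The difference $\operatorname{tr}(\widehat WX)-s$ has the form bounded in (2). Its weights are the eigenvalues of $X^{1/2}(W_T+\sigma^2I)X^{1/2}$, each divided by $K$ and repeated $K$ times. That matrix has Frobenius norm at most $s+\sigma^2\sqrt n=s+1$. So, except with probability $2e^{-\Lambda}\le\kappa/2$,
$$|\operatorname{tr}(\widehat WX)-s|\le(s+1)/11 .$$
An example with loss at most $1/32$ has $s\le1/32$ if it is negative and $s\ge9/32$ if it is positive. In both cases the prediction is then correct.

*Accuracy of $W_T$.* We use the potential $Z_j=\sum_{T\subseteq\{1,\dots,j\}}\nu^{|T|}e^{-F(T)}$, for which $Z_0=1$. The hidden projection $P$ has zero loss, so every $F(T)$ is at most $R=\frac r\eta\ln\frac nr$. Therefore $Z_N\ge(1+\nu)^Ne^{-R}$.

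Given the examples and $J=j$, let $b_j$ be the probability that $\ell_{j+1}(W_T)>1/32$. Then
$$\frac{Z_{j+1}}{Z_j}=1+\nu\,\mathbb E\,\gamma_{T,j+1}\le1+\nu-\nu(1-e^{-1/64})\,b_j\le(1+\nu)\,e^{-\nu b_j/82}.$$
Multiplying over $j$ gives $\sum_jb_j\le82R/\nu$.

Example $J+1$ is independent of the published hypothesis, so it can serve as the test example. The expected error is thus at most $328R/(\varepsilon N)+\kappa/2$. It suffices to take $N\ge656R/(\varepsilon\kappa)$, and $1/\eta=O(n^{1/4}\Lambda^{3/2})$. □

**Tightness of the Bounds:** Under the assumptions of Theorem 1, with $\delta>0$ and $r\le n^{1/4}$, the two theorems agree in $n$, $r$, $\varepsilon$ and $\kappa$ up to the logarithms in Theorem 2. For larger $r$ a gap remains.

**Mistake Bounds:** Suppose an online learner publishes a hypothesis before every trial, and the whole sequence of hypotheses is $(\varepsilon,\delta)$-private. Run it on $N$ random examples and return the hypothesis of a random trial. The result is a private learner whose expected error is the expected fraction of mistakes. Theorem 1 with $\kappa=1/40$ therefore forces $\Omega(\min\{rn^{1/4},\sqrt n\}/\varepsilon)$ expected mistakes on some sequence of about that length. So for $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt n$, no private online version of Matrix Winnow is polylogarithmic in the dimension.

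**Time Complexity:** Finding $W_T$ is a convex problem, and the published hypothesis consists of only $K$ vectors. We do not know how to draw $T$ in polynomial time.

## 7. Instances in the Gap

Matrix Winnow relies on a gap between the classes, but the exact position of the gap hardly matters. For $r=1$, Warmuth's proof with other constants gives $O(\log n)$ mistakes when negatives have $u^\top Xu\le1/10$ and positives have $u^\top Xu\ge2/5$.

In the diagonal case this gap can be filled at no cost. Thresholding one coordinate at $1/4$ gives $n$ concepts that label every instance, and the Halving algorithm learns them with at most $\log_2n$ mistakes. In the matrix case every way of filling it is expensive. Blondal et al. (2025) proved a related statement for halfspaces with a margin, where the cost is shown to be unbounded.

We use a theorem of Lyu (2025): a class of Littlestone dimension $L$ can be learned $(1,\delta)$-privately, to any constant error and confidence, from $\tilde O(L^5\log\frac1\delta)$ examples. Recall that $L$ is the optimal deterministic mistake bound (Littlestone, 1988).

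**Theorem 3.** *For each unit vector $u\in\mathbb R^n$, let $c_u$ be any labeling of all instances such that $c_u(X)=-1$ when $u^\top Xu\le1/10$ and $c_u(X)=+1$ when $u^\top Xu\ge2/5$. Then every deterministic online learner for $\{c_u\}$ can be forced to make $n^{1/20}/\operatorname{polylog}(n)$ mistakes.*

*Proof.* Choose a finite $\frac1{20}$-net of the instances in spectral norm, and a finite $\frac1{20}$-net of the matrices $uu^\top$ in trace norm. Rounding both $X$ and $u$ changes $u^\top Xu$ by at most $1/10$. So examples satisfying (3) with $P=uu^\top$, once rounded, are labeled by $c_{\tilde u}$, where $\tilde u$ is the rounding of $u$.

Let $L$ be the Littlestone dimension of the resulting finite class. Rounding followed by Lyu's learner solves our problem with $r=1$, $\varepsilon=1$, $\delta=n^{-1/2}$ and $\kappa=1/40$. Theorem 1 gives $L^5\operatorname{polylog}(nL)\ge n^{1/4}$. □

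A private learner using about $L^c$ examples gives the exponent $1/(4c)$ in the same way. A nearly linear learner, as announced by Moran and Yan (2026), brings it close to $1/4$.

## 8. Conclusion

Disjunctions and subspaces have the same mistake bound, but only disjunctions owe it to a small number of concepts. A private learner can simply select a disjunction. For subspaces, each hypothesis serves only a fraction $e^{-\Omega(\sqrt n)}$ of the hidden directions, while a private learner is nearly blind to a rotation by a small multiple of $r/(\varepsilon\kappa N)$. These two facts give the lower bound, and a noisy sketch of the Winnow parameter attains it up to logarithms when $r\le n^{1/4}$.

We leave open the rate for $r>n^{1/4}$, the rate for $\delta>\varepsilon/\sqrt n$, and whether the bound of Theorem 2 can be reached in polynomial time.

## References

Arora, S., & Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs. *STOC*.

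Arunachalam, S., Quek, Y., & Smolin, J. (2021). Private learning implies quantum stability. arXiv:2102.07171.

Blondal, A., Hatami, H., Hatami, P., Lalov, C., & Tretiak, S. (2025). Borsuk–Ulam and replicable learning of large-margin halfspaces. Preprint.

Bun, M., & Fang, W. (2026). Privately learning decision lists and a differentially private Winnow. arXiv:2602.07370.

Bun, M., Ullman, J., & Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.

Chaudhuri, K., Monteleoni, C., & Sarwate, A. (2011). Differentially private empirical risk minimization. *Journal of Machine Learning Research*, *12*.

Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., & Naor, M. (2006). Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*.

Dwork, C., Talwar, K., Thakurta, A., & Zhang, L. (2014). Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. *STOC*.

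Feldman, V., & Xiao, D. (2014). Sample complexity bounds on differentially private learning via communication complexity. *COLT*.

Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., & de Wolf, R. (2007). Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*.

Ghazi, B., Golowich, N., Kumar, R., & Manurangsi, P. (2021). Sample-efficient proper PAC learning with approximate differential privacy. *STOC*.

Kasiviswanathan, S., Lee, H., Nissim, K., Raskhodnikova, S., & Smith, A. (2011). What can we learn privately? *SIAM Journal on Computing*, *40*.

Klartag, B., & Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*.

Laurent, B., & Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, *28*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, *2*.

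Lyu, X. (2025). Private learning of Littlestone classes, revisited. arXiv:2510.00076.

McSherry, F., & Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Moran, S., & Yan, C. (2026). Nearly linear private learning of Littlestone classes. arXiv:2610.23160.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics*, *1206*.

Raz, R. (1999). Exponential separation of quantum and classical communication complexity. *STOC*.

*Separating online and private learnability using random graphs* (2026). arXiv:2612.36889.

Singhal, V., & Steinke, T. (2021). Privately learning subspaces. *NeurIPS*.

Stemmer, U., & Tsfadia, E. (2026). Refuting the log-star conjecture for private learning. arXiv:2611.39890.

Tardos, G. (2008). Optimal probabilistic fingerprint codes. *Journal of the ACM*, *55*.

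Warmuth, M. K. (2007). Winnowing subspaces. *ICML*.
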